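# GAMES OF PREDICTION OF PERIODIC SEQUENCES WITH OPTIONAL STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Emitter produces a binary periodic sequence. Predictor observes at most $n$ digits, stops when he wishes, and predicts the next digit. Suppose the period is at most $T$, where $T\ge2$. When the moment of prediction is prescribed, as in Shubert's zero-sum games, the minimax error probability is $1/2$ until $n$ reaches $2T-2$. We show that with optional stopping it is zero if and only if $n\ge\lfloor(3T-1)/2\rfloor$. For smaller $n\ge T$ it is at least $1/(3d+1)$, where $d=n+1-T$. This bound is sharp up to an absolute additive constant in the denominator, and the exact value is found when $d>(T+1)/3$. When an error pays Emitter an arbitrary nonnegative nonincreasing function of the period, the value of the game is determined up to an absolute constant factor.

## 1. INTRODUCTION.

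This paper concerns the advantage that Predictor can draw, in an emission-prediction game, from choosing the moment of his prediction. The games considered are zero-sum and have the following rules.

(1) Emitter selects a binary periodic sequence. Let $t$ be its least period.

(2) Predictor watches the digits one by one. After at most $n$ of them he stops and names the next one.

(3) Emitter receives $c(t)$ if the digit named is wrong, and nothing otherwise. Here $c(1)\ge c(2)\ge\dots\ge0$.

One may think of a defender who has a single shot at a target running a cyclic evasion program. He must fire before a deadline, but may fire earlier.

Prediction games with unrestricted sequences go back to Blackwell [1] and Matula [8], among others. Periodicity was introduced by Shubert [10], who solved the above game when Predictor must observe exactly $n$ digits. He remarked that the solution extends to any stopping rule prescribed in advance. He let Predictor choose the rule only in a nonzero-sum game, for which he proved that an equilibrium exists.

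Later work bears on the problem from two sides. Drucker [2] and Qiao and Valiant [9] showed that a forecaster who randomizes the time of a single prediction can be accurate against an adversary; their sequences are not assumed periodic. Smith [11] and Kosoy [7] treat periodic or repetitive sequences, but with a prediction at every step. For a period at most $T$, the best guarantee of an error-free prediction that we know of is the one given by the theorem of Fine and Wilf [3]: for $T\ge2$, the first $2T-2$ digits determine the sequence.

Let $V(T,n)$ be the minimax error probability under rule (2) when the period is at most $T$, and put $d=n+1-T$. Plainly $V(T,n)=1/2$ for $d\le0$. We prove the following.

(A) $V(T,n)=0$ if and only if $n\ge\lfloor(3T-1)/2\rfloor$ (Proposition 3.1).

(B) For all $1\le d\le(T-1)/2$,
$$3d-C\le \frac1{V(T,n)}\le 3d+1,$$
where $C$ is an absolute constant. If also $d>(T+1)/3$, the value is given by an explicit formula (Propositions 3.2 and 4.1).

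(C) For every penalty $c$, the value of the game lies within absolute constant factors of
$$\Big(\sum_{t=1}^{\tau}\frac1{c(t)}\Big)^{-1}+\max_{\tau\le t\le n+1}\frac{c(t)}{n+2-t},\qquad \tau=\lceil 2n/3\rceil+1,$$
the first term being zero if $c(\tau)=0$ (Proposition 5.1).

With a prescribed moment the value is of order $c(\lfloor n/2\rfloor+2)$. Thus optional stopping moves the critical period from $n/2$ to $2n/3$, and no strategy moves it further.

The main difficulty is that the constant in (B) must not depend on $T$. When $T$ is much larger than $d$, words with many nested repetitions leave every digit up to the deadline in doubt. We show that the farther such a word departs from one simple pattern, the longer the stretch of itself it must repeat. Predictor recovers on that repetition what he loses elsewhere.

We use two known ideas from the theory of words. The identity in Lemma 2.1(ii) underlies the standard computation of prefix matches [6, Chapter 1]. The grouping of periods in Lemma 2.2 is a form of the arithmetic progression structure described by Guibas and Odlyzko [5]; see [4] for related bounds on the number of periods.

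## 2. PRELIMINARIES.

Let $A=\{0,1\}$ and $N=n+1$. For a word $a\in A^N$ write $a[i,j]=a_i\cdots a_j$. The *failure time* of an integer $p\ge1$ is
$$e(p)=\min\{i:\ p<i\le N,\ a_i\ne a_{i-p}\},$$
with $\min\emptyset=\infty$. Thus $p$ is a period of $a[1,h]$ exactly when $e(p)>h$. The least period of a word $w$ is denoted by $\lambda(w)$. Note that $\lambda(a[1,h])$ is nondecreasing in $h$.

For $h\le N$, we say that $p$ is *alive at time $h$* if $p\le h<e(p)$. Its *border* at that time is the possibly empty word $a[1,h-p]=a[p+1,h]$. A word is *constant* if it does not contain both digits.

Only the first $N$ digits affect a prediction. The least period of an infinite sequence beginning with $a$ is at least $\lambda(a)$, and this is attained. We may therefore let Emitter choose $a\in A^N$ and receive $c(\lambda(a))$ for an error. This is a finite game, so it has a value in mixed strategies.

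We use the Fine–Wilf theorem [3]: *a word of length at least $p+q-\gcd(p,q)$ with periods $p$ and $q$ has period $\gcd(p,q)$.*

**Lemma 2.1:** (i) If $q$ divides $p$ and $p<e(q)$, then $e(p)=e(q)$.

(ii) If $p<p'$ are alive at time $h$, then $p'-p$ is a period of $a[1,h-p]$. If moreover $e(p)\ne e(p')$, then
$$\min\{e(p),e(p')\}=p+e(p'-p).\tag{1}$$

**Proof:** (i) A prefix with period $q$ has period $p$. If $i=e(q)$ is finite, then $a_{i-p}=a_{i-q}\ne a_i$.

(ii) Let $i=\min\{e(p),e(p')\}$. At every position $j$ with $p'<j<i$ we have $a_{j-p}=a_j=a_{j-p'}$. If the failure times differ, exactly one of $a_{i-p},a_{i-p'}$ equals $a_i$. ∎

A set $P$ of periods alive at the same time is a *group* if $e(p'-p)$ has one and the same value $E$ for all $p<p'$ in $P$. An integer $q$ is a *root* of $a$ if $4q\le N$ and $\lambda(a[1,4q])=q$.

**Lemma 2.2:** Let $P$ be a set of at least two periods alive at time $h$.

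(i) If all their borders are constant, then $P$ is a group with $E=e(1)$.

(ii) If all their border lengths lie in $[L,5L/4]$, where $L>0$, then $P$ is a group with $E=e(q)$ for some root $q$.

Furthermore, the reciprocals of all roots $q\ge2$ of $a$ sum to at most $3/4$.

**Proof:** Let $p<p'$ be in $P$ and put $\delta=p'-p$. In (i), $\delta\le h-p<e(1)$, so $e(\delta)=e(1)$.

In (ii), let $y=a[1,\lceil L\rceil]$ and $q=\lambda(y)$. By Lemma 2.1(ii), $\delta$ is a period of $y$, so $q\le\delta\le L/4$. The Fine–Wilf theorem gives $q\mid\delta$, whence $e(\delta)=e(q)$. The least period $q'$ of $a[1,4q]$ similarly divides $q$. Hence $e(q')=e(q)>|y|$, so $q'=q$ and $q$ is a root.

Finally, suppose $q<q'\le3q$ are roots. The Fine–Wilf theorem, applied to $a[1,4q]$, gives $q\mid q'$. Then $e(q)=e(q')>4q'$, which contradicts $\lambda(a[1,4q'])=q'$. So successive roots grow by a factor greater than $3$, and the sum is at most $\frac12\sum_{j\ge0}3^{-j}=\frac34$. ∎

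It follows that periods with border lengths in $[L,\rho L]$, $\rho\ge1$, can be split into at most
$$g(\rho)=1+5\ln\rho$$
groups, each a singleton or of the kind in (ii).

To *track* a set $P$ of periods alive at time $h$ is to make the following guesses. At each position $i>h$, guess $a_{i-p}$, where $p$ is the largest member of $P$ alive at time $i-1$. Tracking ends when no member is alive.

**Lemma 2.3:** (i) If the members of a group have distinct failure times, then all but the two largest satisfy $e(p)=p+E$.

(ii) Tracking a union of $r$ groups produces at most $2r$ wrong guesses.

**Proof:** (i) For members $p<p'<p''$, equation (1) gives
$$\min\{e(p),e(p')\}=p+E=\min\{e(p),e(p'')\}.$$
Since $e(p')\ne e(p'')$, we get $e(p)=p+E$.

(ii) Suppose the guess at position $i$ uses $p'$ and is wrong, so that $e(p')=i$. A member $p$ of the same group that is alive at time $i$ is smaller than $p'$, and (1) gives $p=i-E$. So at most one member of this group survives, and it causes at most one more wrong guess. ∎

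Call position $i$ of $a$ *$T$-open* if both $a[1,i-1]0$ and $a[1,i-1]1$ have least period at most $T$. Call it *$T$-forced* if exactly one of them does. All positions $i\le T$ are open.

If $i>T$ is open, then some $p\le T$ has $e(p)=i$ and another has $e(p)>i$. Consequently, $D\ge1$ open positions beyond $T$ yield $D+1$ periods alive at time $T$ with distinct failure times.

**Lemma 2.4:** Suppose $a$ has $D\ge1$ $T$-open positions greater than $T$.

(i) Then $2D+1\le T$.

(ii) If $3D>T+1$, then all borders at time $T$ are constant, and $a[1,D]$ is constant.

**Proof:** Let $u=a[1,T]$. If $u$ were constant, all $p\le T$ would have the same failure time. So we may assume that $u$ begins with $0^k1$, where $k\ge1$. Let $r$ be the number of borders longer than $k$, and let $0^\mu$ be the longest constant border. Then $\mu\le k$ and $D\le r+\mu$.

The word $u$ and each of its $r$ long borders begin with $0^k1$. These $r+1$ occurrences overlap neither one another nor the final $0^\mu$. Hence
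$$T\ge(r+1)(k+1)+\mu\ge 2(r+\mu)+1,\tag{2}$$
which proves (i).

For (ii) we show that $r\ge1$ implies $3D\le T+1$. This suffices, since $r=0$ gives $D\le\mu\le k$. If $k\ge2$, then (2) gives
$$T\ge 3r+2k+\mu-1+(r-1)(k-2)\ge3D-1.$$

Let $k=1$, and let $j\ge2$ be the length of the longest alternating prefix of $u$. If $j=T$, the periods alive at time $T$ are the even ones and $T$ itself. The even ones share a failure time, so $D=1$, and $3D\le T$ by (i).

If $j<T$, let $x=u[1,j+1]$. This word ends in two equal digits and has neither period $1$ nor period $2$, so its occurrences start at least $3$ apart. Let $r'$ be the number of borders longer than $j$, and let $\mu'$ be the greatest length of any other border. Those other borders are alternating, and the nonempty ones all have lengths of the same parity. Hence $D\le r'+(\mu'+1)/2$.

The last occurrence of $x$ in $u$ ends at position $3r'+j+1$ or later. It shares at most one digit with the alternating suffix of length $\mu'$. Therefore $T\ge3r'+j+\mu'$. Since $(\mu'+1)/2\le j$,
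$$3D\le3r'+(\mu'+1)+j\le T+1.\qquad ∎$$

We describe Predictor's mixed strategies by *betting schemes*. Before each position, a scheme places finitely many nonnegative stakes on values of the coming digit, using only the digits already seen.

**Lemma 2.5:** Given a scheme and $R>0$, Predictor has a mixed strategy with the following property. On every word on which the scheme stakes at least $R$ in total, his error probability is at most $\Lambda/R$, where $\Lambda$ is the sum of the stakes lost on that word.

**Proof:** Draw $U$ uniformly from $(0,R]$. Use as the actual prediction the first bet at which the running total of stakes reaches $U$. If there is none, predict arbitrarily at the deadline. Each bet is used with probability at most its stake divided by $R$. ∎

## 3. ZERO-SUM GAMES WITH BOUNDED PERIOD.

In this section and the next, Emitter may choose any $a\in A^N$ with $\lambda(a)\le T$, and an error pays one. The value is $V(T,n)$. We put
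$$d=N-T,\qquad K=\lfloor(T-1)/2\rfloor .$$
A word of length $N$ is *$T$-hard*, or simply *hard*, if all its positions are $T$-open.

**Proposition 3.1:** $V(T,n)=0$ if and only if $n\ge\lfloor(3T-1)/2\rfloor$. In that case Predictor has a pure strategy which never errs. Otherwise a hard word exists.

**Proof:** The inequality is equivalent to $d>K$. If it holds, Lemma 2.4(i) shows that every admissible word has a forced position. Predictor recognizes the first such position in advance and names the forced digit.

If $d\le0$, every word is hard. If $1\le d\le K$, consider the words
$$0^k\,1\,y\,0^{k+d-1}\alpha,\qquad d\le k\le K,\quad y\in A^{T-2k-1},\quad\alpha\in A.\tag{3}$$
For $1\le j\le d$, the word $0^k1y0^{k+j}$ has period $T$, and the word $0^k1y0^{k+j-1}1$ has period $T+j-k-1<T$. So position $T+j$ is open, and the words (3) are hard.

On a hard word, any pure strategy predicts at an open position, and hence errs on some admissible word. Thus the uniform distribution on the admissible words gives Emitter a positive payoff against every strategy. ∎

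**Proposition 3.2:** Let $1\le d\le K$ and
$$\sigma=\sum_{j=1}^{K-d+1}\frac{(2d)!}{(2d+j)!}.$$
Then
$$V(T,n)\ge\frac1{d+1/\sigma}\ge\frac1{3d+1}.\tag{4}$$
If $3d>T+1$, the first inequality is an equality.

**Proof:** For a prefix $w$ of an admissible word, with $|w|\le n$, let $V(w)\le1/2$ be the value of the game which starts after $w$ has been observed. It is zero if the next position is forced. It is $1/2$ if that position is open and $|w|=n$. In the remaining case,
$$V(w)=\max_{0\le x\le1}\min\{x,\ 1-x,\ (1-x)V(w0)+xV(w1)\}.\tag{5}$$
Indeed, Emitter chooses the probability $x$ of the digit $1$ and a strategy for each continuation. Predictor replies by predicting now or by waiting.

The right side of (5) is nondecreasing in $V(w0)$ and $V(w1)$. If, say, $V(w0)\ge V(w1)$, the third term is nonincreasing in $x$ and at most $1/2$, so the maximum is attained where that term equals $x$. Put $R(w)=1/V(w)$, and let $R'\le R''$ be the numbers $R(w0),R(w1)$. For finite $R'$ we obtain
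$$R(w)=R'+1-\frac{R'}{R''}.\tag{6}$$
In particular, $R(w)=R'$ if $R''=R'$, and $R(w)=R'+1$ if $R''=\infty$.

We now work backwards along the words (3), replacing by zero the value of every branch that leaves this family. By monotonicity this gives upper bounds for $R$. At length $n$ we have $R=2$. Each of the preceding $k+d-1$ zeros adds one, and the free digits of $y$ add nothing. Hence $R(0^k1)\le k+d+1$.

It follows that $R(0^k)\le R_k$ for $d\le k\le K$, where
$$R_{K+1}=\infty,\qquad R_k=k+d+2-\frac{k+d+1}{R_{k+1}}.$$
Here $R_{k+1}\ge k+d+2$ by induction, so (6) is applied with the correct order. With $s_k=1/(R_k-1)$ the recursion reads
$$s_{K+1}=0,\qquad s_k=\frac{1+s_{k+1}}{k+d+1},$$
so $s_d=\sigma$. Another $d-1$ steps give $R(0)\le d+1/\sigma$. By symmetry $R(1)=R(0)$, so $1/V(T,n)=R(0)$. Since $\sigma\ge1/(2d+1)$, this proves (4).

Now let $3d>T+1$, and let $a$ be a hard word beginning with $0^k1$, $k\ge1$. By Lemma 2.4(ii), all borders at time $T$ are constant and $k\ge d$. Position $T+1$ is open, so some border, read as a prefix, is followed by $1$. Hence $a[1,T]$ ends in $0^k$, and $k\le K$.

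Suppose the first $1$ after time $T$ occurs at a position $i\le n$. If $p\le T$ is alive at time $i$, then $a[p+1,i]=0^{i-p-1}1$ is a prefix of $a$, so $p=i-k-1$. With only one such period, position $i+1$ is not open, a contradiction.

Thus the hard words beginning with $0$ are exactly the words (3). Every branch discarded above leads only to words with a later forced position, so its value is indeed zero. The computation is therefore exact. ∎

**Remark:** Suppose Predictor must observe exactly $n\ge1$ digits. Shubert [10, Proposition 4.2] showed that the value for a penalty $c$ is then
$$\max_{w\in A^n}\Big(\frac1{c(\lambda(w0))}+\frac1{c(\lambda(w1))}\Big)^{-1}.$$
By the Fine–Wilf theorem, $\max\{\lambda(w0),\lambda(w1)\}\ge t_0=\lfloor n/2\rfloor+2$; this is also his Lemma 2.1. Equality holds for $w=0^{\lceil n/2\rceil-1}10^{\lfloor n/2\rfloor}$. His value therefore lies between $c(t_0)/2$ and $c(t_0)$. For periods at most $T$, it is $1/2$ when $n\le2T-3$ and zero otherwise.

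**Example:** For $T=13$ the two games compare as follows.

| $n$ | prescribed moment | optional stopping |
|---|---|---|
| $\le12$ | $1/2$ | $1/2$ |
| $13,\dots,16$ | $1/2$ | at least $1/(3n-35)$ |
| $17$ | $1/2$ | $13/197$ |
| $18$ | $1/2$ | $1/19$ |
| $19,\dots,23$ | $1/2$ | $0$ |
| $\ge24$ | $0$ | $0$ |

## 4. SHARPNESS OF THE LOWER BOUND.

We now drop the assumption $3d>T+1$. The words (3) have zeros in the first $d$ positions and in about $2d$ positions around $T$. The next lemma limits how far any hard word can depart from this pattern.

**Lemma 4.1:** Let $2\le d\le K$ and let $a$ be hard. Put $b=T-\lambda(a[1,T])$. Then $b\ge d$. If $J\ge24\,g(4b/d)$, then $a_i=a_1$ whenever $i<d-J$ or $|i-T|<d-J$.

**Proof:** At least $d+1$ periods are alive at time $T$, so $b\ge d$. Write $g=g(4b/d)$. We may assume that $d>24g$, since otherwise nothing more is asserted, and that $a$ begins with $0^k1$, $k\ge1$.

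For $T<i\le N$ choose $p_i\le T$ with $e(p_i)=i$. When some of these periods are split into groups, call $p_i$ *regular* if it is not one of the two largest in its group. By Lemma 2.3(i), a regular $p_i$ satisfies $i=p_i+E$.

We need one observation. If $i=p_i+e(q)$ and $i'=p_{i'}+e(q)$ for the same root $q$, with $i<i'$, then
$$i'-i\ge q.\tag{7}$$
Indeed, $i'-i=p_{i'}-p_i$, so (1) gives $e(i'-i)=e(q)>4q$, while $a[1,4q]$ has least period $q$.

*Step 1: $k+1>d/2$.* Let $h=T+\lfloor d/2\rfloor$ and $D=\lceil d/2\rceil$. The $D$ periods $p_i$ with $i>h$ are alive at time $h$. Their border lengths lie between $\lfloor d/2\rfloor$ and $b+\lfloor d/2\rfloor$, and the ratio of these bounds is at most $4b/d$. Split them into at most $g$ groups by Lemma 2.2(ii).

At most $2g$ of them are not regular, and at most $g$ roots occur. By (7), each root $q$ accounts for at most $D/q+1$ regular periods. If no regular period had root $1$, Lemma 2.2 would give
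$$D\le2g+g+\tfrac34D,$$
contrary to $d>24g$. So for some $i>h$ we have $k+1=e(1)=i-p_i>d/2$.

*Step 2: at most $4g$ of the $p_i$ have a nonconstant border at time $T$.* These borders have lengths in $[k+1,b]\subset[d/2,b]$, so the periods split into at most $g$ groups. For a regular member with root $q$ we have $e(q)=i-p_i>k+1$. Every integer from $1$ to $k$ has failure time $k+1$, so $q\ge k+1>d/2$. By (7), a group has at most two regular members, and hence at most four members.

*Step 3.* The $p_i$ with constant border at time $T$ form a group with $E=k+1$. Thus all but at most $J_0=4g+2$ of the $d$ indices satisfy $i=p_i+k+1$. For such an index, the definition of the failure time gives
$$a[i-k,i]=0^{k+1},\qquad i-k\le T+1\le i.$$
The largest such index is at least $T+d-J_0$, so $k\ge d-J_0-1$. The smallest is at most $T+J_0+1$. Both corresponding blocks of zeros contain position $T+1$. Hence $a$ has zeros at all positions between $T-d+2J_0+2$ and $T+d-J_0$. Since $2J_0+2\le24g$, the lemma follows. ∎

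For any word $a\in A^N$ put
$$\beta=T-d-\lambda(a[1,T-d]),\qquad z=\max\{1,\beta/d\},\qquad J(z)=24\,g(8z).$$
Predictor knows these numbers at time $T-d$. Since $b\le\beta+d\le2zd$, Lemma 4.1 applies to hard words with $J=J(z)$.

The departure from the pattern is thus logarithmic in $z$. We next show that Predictor can stake a power of $z$ at very little risk.

**Lemma 4.2:** There is an absolute constant $C_1$ such that, for $1\le d\le K$, some scheme has the following properties. It bets only at positions in $(d,T-d]$. It loses at most $C_1/d$ on every word. It stakes at least $\sqrt z$ on every word with $z\ge2$.

**Proof:** For each $s=0,1,\dots$ with $m=2^sd<T-d$, take the periods alive at time $T-d-m$ whose border lengths lie in $[m,3m]$. Track them up to position $T-d$, staking $2^{1+s/2}/m$ on each guess. If this set of periods is nonempty, then $T-d-m>m\ge d$, so all bets are at permitted positions.

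By Lemma 2.3(ii), the total loss is at most
$$\frac{2g(3)}{d}\sum_{s\ge0}2^{1-s/2}=\frac{C_1}{d}.$$

If $z\ge2$, choose $s$ with $2m\le\beta<4m$. The period $\lambda(a[1,T-d])$ is then among those tracked, and it stays alive to time $T-d$. So $m$ bets are made for this $s$, with total stake $2^{1+s/2}\ge\sqrt z$. ∎

**Proposition 4.1:** There is an absolute constant $C$ such that, whenever $1\le d\le K$,
$$3d-C\le\frac1{V(T,n)}\le3d+1.$$

**Proof:** Only the left inequality remains. Put
$$z_j=\tfrac18\exp\frac{j-24}{120},\qquad \delta_j=\frac{3C_1}{\sqrt{z_j}}.$$
Then $J(z)\ge j$ implies $z\ge z_j$, and $\sum_{j\ge0}\delta_j<\infty$. Fix a positive integer $j_0$ such that $z_j\ge2$ and $\delta_j<1$ for all $j\ge j_0$. By enlarging $C$ we may assume that $d$ exceeds any given absolute constant, and in particular that $d\ge j_0+2$.

The scheme begins as follows. At positions $i=2,\dots,d-j_0$, stake $1-\delta_{d-i}$ on the digit $a_1$, until a bet is lost. It continues in one of two ways.

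*Case 1: a bet is lost, at position $d-j$.* From then on, play only the scheme of Lemma 4.2, with its stakes multiplied by $\delta_jd/C_1$. The total loss is at most $(1-\delta_j)+\delta_j=1$.

If $a$ is hard, Lemma 4.1 gives $j\le J(z)$, so $z\ge z_j\ge2$. The total stake is then at least
$$\frac{\delta_jd}{C_1}\sqrt{z_j}=3d.$$

*Case 2: no bet is lost.* Play the scheme of Lemma 4.2 unchanged. It stakes at least $\sqrt z-2$, whatever the value of $z$. Afterwards stake $1$ on the digit $a_1$ at each position $i$ with $|i-T|<d-J(z)$, until one of these bets is lost. These positions come after time $T-d$, so $z$ is known. The total loss is at most $1+C_1/d$.

If $a$ is hard, none of the last bets is lost, by Lemma 4.1, and there are at least $2(d-J(z))-1$ of them. The total stake is then at least
$$\Big(d-j_0-1-\sum_{j\ge j_0}\delta_j\Big)+\big(\sqrt z-2\big)+\big(2d-2J(z)-1\big)\ \ge\ 3d-C_2 .$$
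Here $C_2>0$ is absolute, because $\sqrt z-2J(z)$ is bounded below for $z\ge1$.

In both cases, add a stake of $3d$ on the forced digit at the first forced position, if there is one. This stake is never lost on an admissible word. The scheme now stakes at least $3d-C_2$ and loses at most $1+C_1/d$ on every admissible word. By Lemma 2.5,
$$\frac1{V(T,n)}\ge\frac{3d-C_2}{1+C_1/d}\ge3d-C_2-3C_1.\qquad ∎$$

**Remark:** Randomization of the moment is essential here. If $d\le K$ and the stopping rule is deterministic and known, Emitter follows a hard word until the rule stops and then tosses a fair coin. The error probability is then $1/2$.

## 5. ZERO-SUM GAMES WITH AN ARBITRARY PENALTY.

We now let Emitter choose any period, with a penalty $c(1)\ge c(2)\ge\dots\ge0$ as in Section 1. Denote the value by $v(c,n)$. By Proposition 3.1, the least $T$ with $V(T,n)>0$ is
$$\tau=\lceil(2N+1)/3\rceil=\lceil2n/3\rceil+1.$$
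Note that $\tau\le N$ and $\tau-1\le2N/3$.

Predictor needs strategies which never err on short periods and are also accurate on longer ones.

**Lemma 5.1:** There is an absolute constant $C_3$ such that, for every integer $1\le m\le\tau$, Predictor has a strategy with the following properties. It never errs if $\lambda(a)\le\tau-m$. On every $a\in A^N$ its error probability is at most
$$C_3\Big(\frac1m+\frac1{N+1-\lambda(a)}\Big).\tag{8}$$

**Proof:** Put $T=\tau-m$. If $m\le8$, use the error-free strategy of Proposition 3.1, or any strategy if $T=0$; the bound (8) holds once $C_3\ge8$.

Let $m\ge9$, and let $\ell_0$ be the largest power of two with $8\ell_0<m$. Then
$$\ell_0\ge m/16,\qquad T\le 2N/3-8\ell_0.\tag{9}$$
Put $N'=N-2\ell_0$. Let $s$ be the first time with $\lambda(a[1,s])>T$, or $\infty$ if there is none. Below, $\ell$ runs over the powers of two $1,2,4,\dots$, and $Q(\ell)$ denotes the condition
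$$\lambda(a[1,N-\ell])\ge N-4\ell.$$
The scheme has four parts, played simultaneously.

(a) At each $T$-forced position, stake $1/\ell_0$ on the forced digit.

(b) For each $\ell\ge\ell_0$ with $s\le N'-\ell$, take the periods alive at time $N'-\ell$ with border lengths in $[\ell,3\ell]$. Track them up to position $N'$ with stakes $1/\ell$.

(c) If $s<N'$, take the periods alive at time $s$ whose borders are constant or have length at least $N/9$. Track them up to position $N'$ with stakes $1/\ell_0$.

(d) For each $\ell\le\ell_0$ for which $Q(2\ell)$ holds, take the periods alive at time $N-2\ell$ with border lengths in $[2\ell,6\ell]$. Track them up to position $N-\ell$ with stakes $1/\ell$. If $Q(1)$ holds, also stake $1$ on the digit $0$ at position $N$.

*Losses.* Part (a) can lose only at position $s$. Parts (b) and (c) bet only after time $s$. By Lemmas 2.2 and 2.3(ii), these three parts lose at most
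$$\frac{1+4g(3)+2(g(9)+1)}{\ell_0}$$
in total, and they lose nothing if $\lambda(a)\le T$.

Part (d) bets only if $\lambda(a)\ge N-8\ell_0>T$. A scale $\ell$ is used there only if $N+1-\lambda(a)\le9\ell$, and the last bet only if $N+1-\lambda(a)\le5$. So part (d) loses at most $(36g(3)+5)/(N+1-\lambda(a))$.

By Lemma 2.5 and (9), it remains to show that the total stake is at least $1$ on every word.

*Stakes.* Suppose first that $Q(2\ell_0)$ holds. If $Q(1)$ holds, the last bet of (d) suffices. Otherwise there is $\ell\le\ell_0$ for which $Q(2\ell)$ holds and $Q(\ell)$ fails. The period $\lambda(a[1,N-\ell])$ then lies in $[N-8\ell,N-4\ell)$. It is tracked in (d) at scale $\ell$ and survives all $\ell$ bets.

Suppose now that $Q(2\ell_0)$ fails, so that $p=\lambda(a[1,N'])$ satisfies $N'-p>6\ell_0$. We may assume that there are fewer than $\ell_0$ forced positions, since otherwise (a) suffices. Every position before $s$ is open or forced. Lemma 2.4(i) and (9) therefore give
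$$\min\{s-1,N\}\le 3T/2+\ell_0-1\le N-11\ell_0-1.$$
Hence $s$ is finite and $\Delta=N'-s\ge9\ell_0$.

Choose $\ell$ with $2\ell\le N'-p<4\ell$. Then $\ell>\ell_0$. If $\ell\le\Delta$, part (b) tracks $p$ at scale $\ell$ and stakes $1$.

If $\ell>\Delta$, then $p$ is alive at time $s$ with border length $s-p>\Delta$. We claim that (c) tracks $p$. This is clear if $\Delta\ge N/9$. If $\Delta<N/9$, the number $D$ of open positions beyond $T$ satisfies
$$D\ge s-T-\ell_0\ge N/3+5\ell_0-\Delta>2N/9+5.$$
Thus $3D>T+1$, and $a[1,D]$ is constant by Lemma 2.4(ii). Every border shorter than $N/9$ is therefore constant, which proves the claim. Since $p$ is alive at time $N'$, part (c) stakes $\Delta/\ell_0\ge1$. ∎

**Proposition 5.1:** Let
$$H=\Big(\sum_{t=1}^{\tau}\frac1{c(t)}\Big)^{-1},\qquad M=\max_{\tau\le t\le N}\frac{c(t)}{N+1-t},$$
with $H=0$ if $c(\tau)=0$. For every $n$ and every nonnegative nonincreasing $c$,
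$$\tfrac15(H+M)\le v(c,n)\le4C_3(H+M).$$

**Proof:** If $c(\tau)=0$, then $H=M=0$, and the value is zero by Lemma 5.1 with $m=1$. Assume $c(\tau)>0$.

*Lower bound.* For $\tau\le t\le N$, Emitter may confine himself to periods at most $t$ and obtain at least $c(t)V(t,n)$. Proposition 3.2 and the equality $V(N,n)=1/2$ give $v(c,n)\ge M/3$.

Next take a $\tau$-hard word $a=a^{(0)}$ and let $t_0=\lambda(a)$. For $1\le i\le N$, change the last digit of $a[1,i]$ and let $t_i$ be the least period of the resulting word. Continue that word with period $t_i$ to a word $a^{(i)}$ of length $N$. Then $\lambda(a^{(i)})=t_i\le\tau$ for all $i\ge0$.

If $t_i=t$ with $i\ge1$, then $i=t$ or $i=e(t)$, where the failure time refers to $a$. If $t_0=t$, then $e(t)=\infty$. So each value occurs at most twice among $t_0,\dots,t_N$, and
$$Z=\sum_{i=0}^N\frac1{c(t_i)}\le\frac2H.$$

Let Emitter choose $a^{(i)}$ with probability $1/(Zc(t_i))$. A pure strategy which predicts position $i$ of $a$ errs on $a$ or on $a^{(i)}$. Hence $v(c,n)\ge1/Z\ge H/2$. Together with the bound $M/3$, this gives $H+M\le5v(c,n)$.

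*Upper bound.* Put $\kappa(t)=1/c(t)$ for $1\le t\le\tau$, and $\kappa(0)=0$. For $1\le m\le\tau$ let
$$\gamma_m=\kappa(\tau-m+1)-\kappa(\tau-m)\ge0.$$
Then
$$\sum_{m>\tau-t}\gamma_m=\kappa(t)\quad(1\le t\le\tau),\qquad\sum_{m=1}^\tau m\gamma_m=\frac1H.$$
Predictor chooses $m$ with probability $Hm\gamma_m$ and uses the strategy of Lemma 5.1. Let $t=\lambda(a)$.

If $t\le\tau$, an error is possible only when $m>\tau-t$. Also $N+1-t\ge N/3\ge m/3$, so (8) is at most $4C_3/m$. The expected payoff is at most
$$c(t)\sum_{m>\tau-t}Hm\gamma_m\,\frac{4C_3}m=4C_3H.$$

If $t>\tau$, the expected payoff is at most
$$C_3\,c(t)\Big(H\kappa(\tau)+\frac1{N+1-t}\Big)\le C_3(H+M).\qquad ∎$$

**Example:** Proposition 5.1 and the Remark in Section 3 give the following orders of magnitude as $n\to\infty$, for fixed $0<\theta<1$ and $\alpha>0$.

| $c(t)$ | prescribed moment | optional stopping |
|---|---|---|
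| $\theta^t$ | $\theta^{n/2}$ | $\theta^{2n/3}$ |
| $\exp(-\sqrt t)$ | $\exp(-\sqrt{n/2})$ | $n^{-1/2}\exp(-\sqrt{2n/3})$ |
| $t^{-\alpha}$ | $n^{-\alpha}$ | $n^{-\alpha}$ |

Optional stopping thus gains an exponential factor against a geometric penalty, but only a bounded factor against a power penalty.

**Remark:** We have not tried to optimize the constants $C$ and $C_3$. For $d\le(T+1)/3$ we have no closed formula for $V(T,n)$, only the recursion (5) and the bounds of Propositions 3.2 and 4.1.
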